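# Memory or Violations: A Sharp Threshold for High-Accuracy Constrained Auto-Tuning on Grids of Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** COAt-MPC tunes a controller while keeping its performance above a threshold. Its experiment bound has no explicit dependence on the parameter grid, but its memory grows with the whole grid. We determine how far this memory can be reduced. Consider $L$-Lipschitz performance functions on a grid with $m$ points per axis and step $h$, in fixed dimension $N\ge3$, with accuracy $\epsilon\le Lh/20$. Allow a tuner $m^\alpha$ bits and $m^\kappa$ distinct parameters that violate the threshold. If $\alpha/(N-1)<\min\{1,N-\kappa\}$, every randomized tuner needs $m^{\Omega(\log m)}$ experiments in the worst case, even without noise and with unlimited computation. When the noise level and the range of the function are at most $\epsilon m^{O(1)}$, this is tight: $m^{O(\log m)}$ experiments always suffice, and $m^{O(1)}$ suffice if the inequality is strictly reversed. Thus, in this regime, a tuner with subpolynomial memory and polynomially many experiments must try nearly as many bad parameters as grid search.

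## I. Introduction

Choosing the cost weights of a model predictive controller (MPC) takes experiments, and poor weights can make an experiment fail. Grid search needs almost no memory, since it keeps only the best parameter so far, but it tries every poor parameter. The COAt-MPC method of Gassol Puigjaner et al. [1] avoids poor parameters with high probability. To do so, it maintains pessimistic and optimistic subsets of the grid. Its authors identify the resulting exponential space as the obstacle to tuning many weights.

One might hope that this cost belongs to the implementation. A tuner could store a compressed model, repeat experiments that it has forgotten, or accept a few violations. We show that in the worst case these options give only limited savings.

Let the grid have $m^N$ points, with $N\ge3$ fixed, and let the accuracy be at most $1/20$ of the variation allowed over one grid step. For tuners that use polynomially many experiments, we prove the following.

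- Without violations, $m^{N-1-o(1)}$ bits are necessary. This is about one bit per point of a cross-section of the grid.
- Allowing $m^{N-1}$ violations does not lower this exponent.
- Allowing $m^\kappa$ violations, with $N-1<\kappa<N$, lowers it to $(N-1)(N-\kappa)$.

We give tuners that approach these exponents when the noise and the range of the function are polynomially bounded relative to the accuracy. Under that condition, the optimal number of experiments below the threshold is $m^{\Theta(\log m)}$. We also show that the restriction on the accuracy is needed, up to a constant factor.

## II. Related works

SafeOpt [2] and GoOSE [3] expand a safe set using confidence bounds and Lipschitz continuity. Prajapat et al. [4] removed the explicit grid size from the sample complexity, and [1] carried their bound over to discrete expansion operators. Lower bounds for kernel bandits [5], [6] have been transferred to safe exploration [7]. These bounds are statistical and do not involve memory.

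Unconstrained stochastic bandits can be solved with a constant number of memory words [8], although limiting the number of batches makes memory matter [9]. Trade-offs between memory and queries are known for convex optimization [10], and exponential ones for feasibility problems with a separation oracle [11]. Those models have no unsafe queries.

The closest result is due to Edmonds, Poon and Achlioptas [12]. For directed connectivity on $n$ vertices with space $n^{1-\Omega(1)}$, they prove a time bound of $n^{\Omega(\log n)}$ for node-named jumping automata. Our recursive graph and our induction follow their plan: hide hard paths among decoys, cut the computation into stretches, and take a union bound over memory states. Their automaton can only move a pebble along an arc or onto another pebble. Allowing arbitrary moves gives the power of general branching programs [13], to which their theorem does not apply. A tuner can query any point and store any function of its data, so we give a new proof.

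We borrow several other ideas. Treating unexplained queries as pebbles resembles the argument of Dwork, Naor and Wee [14]. Our drawing is in the spirit of Kolmogorov and Barzdin [15] and uses random routing [16]. Our upper bounds adapt Savitch's recursion [17], grid separators [18] and random walks [19].

The new contributions are a superpolynomial lower bound for arbitrary memory-bounded tuners, its realization by Lipschitz functions on a uniform grid, and the exact exchange rate between the exponents of memory and violations.

## III. Problem statement

The parameter domain is $D=\{0,h,2h,\dots,1\}^N$, where $h=1/(m-1)$. Throughout, $N\ge3$ is fixed and $m\to\infty$. A parameter $\theta$ is *safe* if the unknown performance $q:D\to\mathbb R$ satisfies $q(\theta)\ge\tau$. Experiment $n$ returns $y_n=q(\theta_n)+\eta_n$.

**Assumption 1.** The function $q$ is $L$-Lipschitz in the Euclidean norm, and a safe seed $\theta_0$ is known. The noise is i.i.d. and $\sigma$-sub-Gaussian, where $\sigma=0$ is allowed.

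**Tuners.** A tuner with $M$ bits has states $s_n\in\{0,1\}^M$ and acts by
$$\theta_n=\pi_n(s_{n-1},\xi),\qquad s_n=\Phi_n(s_{n-1},y_n,\xi).$$
Here $\xi$ is an unlimited random string, and $\pi_n,\Phi_n$ are arbitrary measurable maps. They may depend on everything except $q$ and the noise values. After a fixed number of experiments, the tuner computes a recommendation $\hat\theta$ from its state and $\xi$. Thus we charge only for information kept between experiments.

**Objective.** As in [1], the recommendation should satisfy
$$q(\hat\theta)\ge\max_{\theta\in\mathcal S^{q,\epsilon}}q(\theta)-\epsilon,\tag{1}$$
where $\mathcal S^{q,\epsilon}$ is the reachable set defined below. A run *succeeds with $V$ violations* if (1) holds and at most $V$ distinct unsafe parameters were evaluated. A lower bound for this count also holds when repetitions are counted.

For budgets $M=m^\alpha$ and $V=m^\kappa$, with fixed $\alpha>0$ and $\kappa\ge0$, define the gap
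$$g=\min\{1,N-\kappa\}-\frac{\alpha}{N-1}.\tag{2}$$

## IV. Background

### A. Reachable parameters

The expansion operator of [1] defines a directed graph on $D$, a transmission graph in the sense of [20]:
$$x\to y\quad\Longleftrightarrow\quad q(x)-L\|x-y\|-\epsilon\ge\tau .$$
We let $\mathcal S^{q,\epsilon}$ consist of $\theta_0$ and all points reachable from it. This is the set used in [1] whenever $q(\theta_0)\ge\tau+\epsilon$, which holds in our hard instances.

### B. The guarantee of COAt-MPC

Suppose $q$ has bounded norm in a reproducing kernel Hilbert space (RKHS). Theorem 1 of [1] bounds the number of experiments by the largest $n^\star$ with $n^\star\le C_1\beta_{n^\star}\gamma_{n^\star}/\epsilon^2$. Here $\gamma_n$ is the information capacity. For a fixed norm bound, confidence and $\sigma>0$, the factor $C_1$ is constant and $\beta_n=O(1+\gamma_n)$. For a kernel bounded by one, $\gamma_n\le\frac12|D|\ln(1+n/\sigma^2)$. Hence $n^\star$ is polynomial in $m$ and $1/\epsilon$.

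## V. Hard instances

**Intuition.** The safe set will be a collection of mazes made of thin ridges with one-way gates. Between the two halves of a maze, every useful ridge is hidden among decoys. A tuner can follow the decoys through the second half, or identify them by traversing the first half many times. Either choice multiplies its work by a power of $m$, while one level of recursion only triples the size of the maze. Guessing the position of a ridge is likely to cause a violation.

Assume $g>0$ and set
$$\lambda=\frac{\alpha}{N-1}+\frac g2,\quad \zeta=\frac g{14N},\quad \mu=\lfloor m^\lambda\rfloor,\quad r=\lfloor m^\zeta\rfloor,\quad W=\lfloor\mu^{N-1}/r^7\rfloor,$$
$$\Lambda=36r,\quad b=Wr^2,\quad w=b\Lambda^3,\quad H=\lfloor\log_3r\rfloor,\quad K=3^Nr^4,\quad \ell=8(K\mu+1).$$
We write $[n]=\{1,\dots,n\}$ and take $m$ sufficiently large.

**Junctions.** A *junction of width $w'$* is a random table $J:[w']\times[\Lambda]\to[2w']$. Choose a uniform injection $\phi:[w']\to[2w']$. In each row $i$, put $\phi(i)$ in an independent uniform slot. Fill all other slots independently and uniformly from $[2w']\setminus\phi([w'])$. These other values are the *decoys*.

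**The graph.** A *block* $G$ of width $w'$ is a layered directed graph. Its first layer consists of *entries* $1,\dots,w'$. Its last layer contains distinct *exits* $\mathrm{ex}_G(1),\dots,\mathrm{ex}_G(w')$.

A block of level $0$ is one layer with $\mathrm{ex}_G(i)=i$. A block of level $j\geq1$ is made from an upper block $G^+$ of width $w'$, a lower block $G^-$ of width $2w'$, and a junction $(J,\phi)$ of width $w'$. These are independent, and both blocks have level $j-1$. We give $\mathrm{ex}_{G^+}(i)$ an ordered list of $\Lambda$ arcs, to the entries $J(i,1),\dots,J(i,\Lambda)$ of $G^-$. The entries of $G$ are those of $G^+$, and
$$\mathrm{ex}_G(i)=\mathrm{ex}_{G^-}(\phi(i)).$$

Take a *top block* of level $H$ and width $w$. Add a directed path of $w$ new vertices, the $i$th of which also has an arc to entry $i$. Its first vertex is the *root*. The vertex set is deterministic and has size $(3^H+1)w\le Wr^7\le\mu^{N-1}$.

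**The drawing.** The *staircase* between two lattice points is the lattice path that corrects coordinates $1,\dots,N$ in that order. For $c\in\{0,\dots,\mu-1\}^N$, *cell* $c$ is $Kc+[K]^N$.

The root has home cell $0$. The other vertices receive independent uniform home cells. The *route* of an arc is the staircase of cells between the homes of its ends. Each vertex puts a *token* in its home, and each arc puts a token in every cell of its route. The maze is *light* if no cell has more than $r^3$ tokens.

Split $[K]$ into $3^N$ palettes of size $r^4$, and give cell $c$ the palette indexed by $c\bmod3$. In a light maze, independently for each cell, assign *offsets* to its tokens by a uniform injection into its palette. A token in cell $c$ with offset $o$ has *hub* $Kc+(o,\dots,o)$. We draw two kinds of *pieces*.

- The *strip* of a vertex is the segment through its hub, in direction $e_1$, across its home cell. The root's strip is extended to $x_1=0$. It also includes the *frame*, which is the boundary of $\{0,\dots,K\mu+1\}^N$.
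- Let an arc $(u,v)$ have hubs $p^1,\dots,p^t$ along its route. Its *wire* starts at the point of $u$'s segment with first coordinate $p^1_1$. It follows staircases through $p^1,\dots,p^t$ to the point of $v$'s strip with first coordinate $p^t_1$.

**One-way gates.** Enlarge the drawing by a factor of $8$, filling in the lattice points of the segments and of the frame. The maze now occupies $\{0,\dots,\ell\}^N$.

Each wire ends with points $y+2e,\ y+e,\ y$, where $e=\pm e_N$ (Lemma 3). Replace the last two by $y+2e+e_2$ and $y+e+e_2$. The latter is the *peak* of the wire. The peak of a strip is its enlarged hub. For each piece $P$, define on $\mathbb Z^N$, using the first case that applies,
$$f_P(x)=\begin{cases}1.5&x\text{ is the peak},\\ 1.1&x\in P,\\ 0.7&x\text{ is within }1\text{ of }P\text{ or within }\sqrt2\text{ of the peak},\\ -0.05&\text{otherwise.}\end{cases}$$
The *zone* of $P$ is $\{f_P>0\}$.

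**The performance function.** Place $R=\lfloor(m-1)/\ell\rfloor^N$ independent mazes in adjacent boxes of side $\ell$, starting at the origin. Neighbouring boxes share a face. A maze that is not light is replaced by its frame, with no peak. Let $f$ be the maximum of all the $f_P$.

Choose a uniform box and a uniform exit of its top block. The peak of that exit's strip is the *goal*. Let $f^*$ equal $1.65$ at the goal and $f$ elsewhere. If the chosen maze is not light, let $f^*=f$. Finally, set
$$q(hx)=\tau+Lh\,f^*(x),\qquad\theta_0=0.\tag{3}$$

## VI. Theoretical analysis

Our main result is the following lower bound.

**Theorem 1.** *Fix $N\ge3$, $\alpha>0$ and $\kappa\ge0$ with $g>0$, and let $0<\epsilon\le Lh/20$. Consider a tuner with at most $m^\alpha$ bits and at most*
$$\exp\!\Big(\frac{g^2\ln^2m}{250N^2}\Big)$$
*experiments. There is a function $q$ satisfying Assumption 1, with $\theta_0=0$ and $|q-\tau|\le2Lh$, on which the tuner succeeds with $m^\kappa$ violations only with probability $o(1)$. The bound is uniform over tuners and noise laws, including zero noise.*

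The matching upper bounds need a single value of $q$ to be estimable at polynomial cost.

**Assumption 2.** A bound $|q|\le B_q$ is known. The quantities $B_q/\epsilon$, $\sigma/\epsilon$ and $1/\delta$ are at most $m^{O(1)}$, where $\delta$ is the allowed failure probability.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and fix $N\geq3$, $\alpha>0$ and $\kappa\ge0$. For large $m$, there are tuners that succeed with probability at least $1-\delta$ using:*

*(a) $O(\log^2m)$ bits, $m^{O(\log m)}$ experiments and no violations;*

*(b) if $g<0$, at most $m^\alpha$ bits, $m^{O(1)}$ experiments and $m^\kappa$ violations, with no violations when $\alpha>N-1$;*

*(c) if $\epsilon\ge2Lh$, $O(\log m)$ bits, $m^{O(1)}$ experiments and no violations.*

The proofs are in the Appendix. Under both assumptions and $\epsilon\le Lh/20$, the sign of $g$ separates polynomial tuning from tuning that takes $m^{\Theta(\log m)}$ experiments. Part (c) shows that a restriction of the form $\epsilon=O(Lh)$ is necessary in Theorem 1.

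The lower bound persists under the kernel assumption of [1].

**Corollary 1.** *Fix a Matérn kernel of smoothness $\nu$, a noise level $\sigma>0$ and a confidence level. Let $\tau=0$ and $p=\lceil\nu+N/2\rceil$. For a suitable $L$ and $\epsilon=Lh/20=\Theta(m^{-p})$, the functions in Theorem 1 have RKHS norm at most one. The bound $n^\star$ of [1] is then polynomial in $1/\epsilon$. Yet, for budgets with $g>0$, constant success probability requires $(1/\epsilon)^{\Omega(\log(1/\epsilon))}$ experiments.*

## VII. Conclusions

At high accuracy and in fixed dimension $N\ge3$, the memory of COAt-MPC cannot be reduced much below a cross-section of the grid without superpolynomially many experiments or many violations. Equation (2) gives the exact trade-off between the exponents.

The results are asymptotic and worst-case. We do not claim that the hard functions arise from a particular plant. The boundary $g=0$ remains open, as does the case $N=2$ used in the experiments of [1].

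## Appendix

### A. Auxiliary lemmas for the proof of Theorem 1

We first record the structure of the graph and of the drawing.

**Lemma 1.** *Let $G$ be a block.*

*(a) Entry $i$ reaches $\mathrm{ex}_G(i)$, and every vertex of $G$ reaches at most one exit of $G$.*

*(b) Suppose $G$ has positive level, and fix all junctions except its own, $(J,\phi)$. The out-list of $\mathrm{ex}_{G^+}(i)$ is row $i$ of $J$. The out-list of $\mathrm{ex}_{G^-}(j)$ is determined by $\phi^{-1}(j)$. All other out-lists are fixed.*

*Proof.* (a) Use induction on the level. Entry $i$ reaches $\mathrm{ex}_G(i)$ through the slot containing $\phi(i)$. Vertices of $G^-$ are covered by the induction hypothesis. A vertex of $G^+$ reaches at most one exit $\mathrm{ex}_{G^+}(i)$. From there, the reachable exits of $G^-$ are the $\mathrm{ex}_{G^-}(J(i,t))$. Only $\mathrm{ex}_{G^-}(\phi(i))$ among them is an exit of $G$.

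(b) The junction affects the construction only through its own arcs and through $\mathrm{ex}_G$. The exit map of a larger block depends on $\mathrm{ex}_G$ only if the two blocks share their last layer. In that case it equals $\mathrm{ex}_{G^-}\circ\phi\circ\psi$, where $\psi$ is a fixed injection. ∎

**Lemma 2.** *A maze is light with probability $1-o(1)$.*

*Proof.* Each in-degree is at most one or is binomial with mean below $\Lambda$, conditionally on the injections. It exceeds $6\Lambda$ with probability at most $(e/6)^{6\Lambda}$. So, with probability $1-o(1)$, all total degrees are at most $7\Lambda$. Fix such a graph, and greedily split the arcs not at the root into $14\Lambda$ matchings.

The $i$th leg of a route can contain a given cell only if $N-1$ coordinates of the two homes take prescribed values. Thus a route contains the cell with probability at most $N/\mu^{N-1}$. A matching has at most $\mu^{N-1}$ routes, and they are independent. The probability that $r$ of them contain the cell is at most $N^r/r!$. The same bound holds for $r$ random homes in the cell.

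A union bound over polynomially many cells and matchings gives loads of at most $14\Lambda r+r+3\le r^3$. ∎

**Lemma 3.** *In a light maze, every wire arrives in direction $\pm e_N$ before its gate is inserted. Zones of distinct pieces are disjoint, except that the wire of $(u,v)$ may share zone points with the strips of $u$ and $v$. On the zone of $v$'s strip, that wire has $f_P\le0.7$.*

*Proof.* Consider first the drawing before enlargement. The frame and the extension of the root's strip lie outside all cells, so we may ignore them.

Distinct tokens whose cell indices differ by at most $2$ in every coordinate have different offsets. Their hubs therefore differ in every coordinate. This gives the direction of arrival.

Each straight segment has $N-1$ fixed coordinates. Each of them is copied from the hub of a token, whose cell is equal or adjacent to the cell of any point on the segment. Since $N\ge3$, any two segments have a common fixed coordinate. If the segments meet, every common fixed coordinate must be copied from the same token.

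A staircase between two hubs of an arc uses only that arc's tokens, so it meets no other piece. On the first and last staircase of a wire, coordinate $1$ is fixed and is copied from the arc's own token. Hence distinct wires are disjoint. Distinct strips are disjoint for the same reason. The first or last staircase of a wire can meet only the strip whose token it uses, and only at the end of the wire.

After enlargement, the zone of a piece lies within $\ell_\infty$-distance $2$ of the piece without its gate. Consequently,
$$x\text{ in the zone of }P\ \Longrightarrow\ \operatorname{round}(x/8)\text{ lies on }P\text{ before enlargement}.\tag{4}$$
This proves the statement about disjoint zones.

Finally, every point of the gated wire is at distance at least $\sqrt2$ from $v$'s strip and at least $8$ from that strip's peak. So no point of the wire lies in the strip's zone. ∎

**Lemma 4.** *The function (3) satisfies Assumption 1 and $|q-\tau|\le2Lh$. If the chosen maze is light and $\epsilon\le Lh/20$, the goal is the only point satisfying (1).*

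*Proof.* The positive values of $f_P$ differ by less than $1$, even if its peak is raised to $1.65$. A point with value $-0.05$ is at distance at least $1$ from the zone, $\sqrt2$ from the piece, and $\sqrt3$ from the peak. The corresponding differences in value are at most $0.75$, $1.15$ and $1.7$. So $f^*$ is a maximum of $1$-Lipschitz functions. The seed has value $1.1$.

Since $1.1-1\ge1/20$, each point of a piece has an arc to its lattice neighbours. Since $1.5-\sqrt2>1/20$, the peak of a wire has an arc to the next strip. The frames connect the seed to every root. By Lemma 1(a), the goal is reachable. All other values are at most $1.5<1.65-1/20$. ∎

Now consider one light maze. The values of $f$ in its box depend only on this maze, and the values outside do not depend on it. A point of the box is safe exactly when it lies in a zone of the maze. Its *owner* is $v$ if it lies in the zone of $v$'s strip. Otherwise it lies in the zone of a unique wire, and its owner is the tail of that arc.

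Let $O$ be a set of *opened* vertices that contains the root. The *exposed pieces* are the strips of $O$, the wires leaving $O$, and the strips of the out-neighbours of $O$. The *exposed data* are the out-lists of $O$ and the hubs of the tokens of these pieces. Lemma 3 gives two facts.

**(F1)** If $x$ lies in an exposed zone, the exposed data determine its owner. This owner is in $O$ or is an out-neighbour of $O$.

**(F2)** If the owner of $x$ is in $O$, then $x$ lies in an exposed zone and the exposed data determine $f(x)$.

For (F2), note that incoming wires never change the value on a strip's zone.

Next we bound what can be learned about one junction. A *row query* $i$ returns $J(i,\cdot)$. A *column query* $j\in[2w']$ returns $\phi^{-1}(j)$, which may be empty. Row $i$ is *hit* if column $\phi(i)$ is queried for the first time after row $i$ has been queried. Put $Q=3br$.

**Lemma 5.** *Suppose an adaptive randomized strategy makes at most $Q$ queries of each kind to a junction of width $w'\ge w$. It hits $2b$ or more rows with probability at most $2^{1-b}$.*

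*Proof.* We may assume that the strategy is deterministic and repeats no query. A *candidate* of a queried row is one of its values that occurs exactly once in all queried rows and has not been queried as a column.

Given the transcript, all candidates of row $i$ are equally likely to be $\phi(i)$. To see this, take two candidates $j,j'$. Exchange the values $j$ and $j'$ throughout $J$ and $\phi$, and then exchange their two slots in row $i$. This involution preserves the distribution and the transcript. It exchanges the events $\phi(i)=j$ and $\phi(i)=j'$.

Call a queried row *depleted* once it has fewer than $\Lambda/2$ candidates. The value $\phi(i)$ occurs only once in $J$, so every hit occurs at a candidate. Each column query therefore hits an undepleted row with conditional probability at most $2/\Lambda$. The probability of $b$ such hits is at most
$$\binom Qb(2/\Lambda)^b\le(e/6)^b\le2^{-b}.$$

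A *collision* is a revealed slot whose value appeared in an earlier revealed slot. Condition on $\phi$ and on the slots holding its values. Only decoys can collide, and each new decoy is uniform on $w'$ values. So the probability of $Q$ collisions is at most
$$\binom{Q\Lambda}{Q}\Big(\frac{Q\Lambda}{w'}\Big)^Q\le\Big(\frac{eQ\Lambda^2}{w}\Big)^Q=(e/12)^Q\le2^{-b}.$$

With fewer than $Q$ collisions, at most $2Q$ revealed slots hold repeated values. Column queries remove at most $Q$ further candidates. Hence at most $3Q/(\Lambda/2)=b/2$ rows become depleted, and each is hit at most once. ∎

We now introduce memory. Let $T=r^H$. Fix all other mazes, and fix a deterministic, time-dependent program with $W$ bits that queries $f$ for $T$ steps.

A *configuration* is a triple $(t,s,U)$, consisting of a time, a memory state, and a set of at most $W$ points of our box. There are $2^{O(W\log^2m)}$ configurations. The *replay* of a configuration runs the program from time $t$ in state $s$ under these rules.

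- A query in $U$ receives the answer $-0.05$. A query outside the box receives its fixed value. These steps are *idle*.
- Any other safe query receives the answer $f(x)$ and *visits* the owner of $x$.
- Any other unsafe query ends the replay, as does reaching time $T$.

Let $O$ consist of the root and the vertices visited so far. A non-idle query is *blind* if it lies in no exposed zone.

**Lemma 6.** *With probability $1-o(1)$, the maze is light and every replay makes fewer than $Wr$ safe blind queries.*

*Proof.* Fix a configuration, and condition on a graph and homes that are light. By (F1) and (F2), any assignment of offsets that agrees with the exposed ones produces the same replay so far. Thus, given the history, the remaining offsets are still uniform injections into the unused parts of the palettes. Each is uniform on at least $r^4-r^3$ values.

Suppose a blind query $x$ is safe. By (4), the point $\bar x=\operatorname{round}(x/8)$ lies on an unexposed piece. Every segment of such a piece has a fixed coordinate copied from one of the piece's own tokens. So an unexposed token, in one of at most $3^N$ cells around $\bar x$, has a hub that agrees with $\bar x$ in some coordinate. This has conditional probability at most
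$$\frac{3^Nr^3N}{r^4-r^3}\le\frac12.$$

An unsafe blind query ends the replay. So $Wr$ safe blind queries have probability at most $2^{-Wr}$. Take a union bound over configurations and apply Lemma 2. ∎

**Lemma 7.** *With probability $1-o(1)$, the maze is light and the following holds for all $0\le j\le H$. The first $r^j$ steps of any replay visit at most $3b$ exits of any one block of level $j$.*

*Proof.* For a configuration, a set $Z$ of at most $Wr$ vertices, and a block $G$ of positive level, define a *simulator*. It first opens the root and $Z$, and then follows the replay. At a non-idle query outside all exposed zones, it halts. At any other non-idle query, it finds the owner by (F1), opens it, and answers by (F2). It also halts rather than open more than $Q$ exits of $G^+$ or more than $Q$ exits of $G^-$.

Fix the homes and all junctions except that of $G$. By Lemma 1(b), the simulator can obtain all the out-lists it needs as follows. It queries row $i$ when it opens $\mathrm{ex}_{G^+}(i)$, and column $i$ when it opens $\mathrm{ex}_{G^-}(i)$.

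It can also generate the offsets itself. It draws each newly exposed offset uniformly from the unused part of its palette, and halts if none remains. For every light graph and choice of homes, this gives the correct law. The resulting procedure is a strategy covered by Lemma 5. Hence the probability that the maze is light and this simulator makes $2b$ hits is at most $2^{1-b}$.

There are $2^{O(Wr\log m)}$ simulators, and $b=Wr^2$. So, with probability $1-o(1)$, the conclusion of Lemma 6 holds and every simulator makes fewer than $2b$ hits. On this event we use induction on $j$. The case $j=0$ is immediate.

Let $G$ have level $j\ge1$. Cut the first $r^j$ steps of a replay into $r$ stretches of $r^{j-1}$ steps. Each stretch is the beginning of another replay, and owners do not depend on the history. By induction, these steps visit at most $3br=Q$ exits of each of $G^+$ and $G^-$.

Let $Z$ be the set of owners of the safe blind queries in these steps. Then $|Z|\le Wr\le b$. By (F2), the simulator for $Z$ finds every safe non-idle query in an exposed zone. It opens only the root and the vertices visited in these steps, so its limits $Q$ do not stop it. It therefore reproduces all these visits.

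By (F1), each vertex opened after the initial ones has an in-neighbour that was opened earlier. From a visited exit $\mathrm{ex}_G(i)$, follow such in-neighbours backwards until an initial vertex is reached. There are two cases.

1. The initial vertex lies in $G^-$. By Lemma 1(a), this accounts for at most $|Z|\le b$ exits.
2. The path enters $G^-$ through the junction. By Lemma 1(a), it uses entry $\phi(i)$, whose only in-neighbour is $\mathrm{ex}_{G^+}(i)$. So row $i$ is hit. This accounts for fewer than $2b$ exits.

The total is at most $3b$. ∎

*Proof of Theorem 1.* We have $\lambda+g/2=\min\{1,N-\kappa\}$ and $(4N+7)\zeta<g/2$. It follows that $\ell=o(m)$, that $W\ge m^\alpha$, and that
$$RW=\Theta\big(m^{N-\lambda-(4N+7)\zeta}\big),\qquad m^\kappa=o(RW).$$
Also $\ln T\sim\zeta^2\ln^2m/\ln3$ and $196\ln3<250$. We may therefore treat the recommendation as one more query and still have at most $T$ queries.

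Draw $q$ by (3). Fix the tuner's random string and the noise sequence, which are independent of $q$. The tuner becomes a deterministic program with at most $W$ bits.

Run this program on the goal-free function $f$. Stop it just before its number of distinct unsafe queries would exceed $m^\kappa$. This stopped run does not depend on the choice of the goal. The runs on $f$ and $f^*$ agree until the goal is first queried. So, by Lemma 4, success requires that the chosen maze is not light or that the stopped run visits the chosen exit.

Frames are safe, so each unsafe point lies in at most one box. Thus at most $m^\kappa/W$ boxes contain more than $W$ of the run's unsafe points. For any other box, let $U$ be the set of those points that it contains. The stopped run is then an initial part of the replay of $(0,s_0,U)$. If Lemma 7 holds for that box, the run visits at most $3b$ of the $w$ exits of its top block.

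The box and the exit are uniform, so the success probability is at most
$$\frac{m^\kappa}{RW}+\frac{3b}{w}+o(1)=o(1).$$
Averaging over the random string and the noise preserves this bound. Some fixed $q$ therefore satisfies it. ∎

*Proof of Corollary 1.* The Matérn RKHS on $\mathbb R^N$ is the Sobolev space of order $\nu+N/2$, with an equivalent norm [21]. Take a smooth $\psi$ supported in $(-\frac12,\frac12)^N$ with $\psi(0)=1$. The function $\sum_{\theta\in D}q(\theta)\psi((\cdot-\theta)/h)$ extends $q$.

Its summands have disjoint supports of bounded total volume, and $|q|\le2Lh$. So its Sobolev norm of order $p$ is $O(Lh\cdot h^{-p})$. Restriction to $D$ does not increase the RKHS norm. Choose $Lh=ch^p$ for a small constant $c$, and apply Theorem 1 and Section IV-B. ∎

### B. Auxiliary lemmas for the proof of Theorem 2

**Probes.** Suppose a tuner needs at most $n_1\le m^{O(\log m)}$ estimates of values of $q$. A *probe* of $x$ averages
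$$n_0=\max\{1,\lceil128\sigma^2\epsilon^{-2}\ln(4n_1/\delta)\rceil\}=m^{O(1)}$$
observations, each rounded to a multiple of $\epsilon/4$. By the sub-Gaussian maximal inequality, with probability at least $1-\delta/2$ every partial noise sum in every probe has magnitude at most $n_0\epsilon/8$. On this event, all estimates satisfy $|\hat q(x)-q(x)|\le\epsilon/4$, and the running sums fit in a register of $O(\log m)$ bits. All safety and accuracy claims below refer to this event.

A probe of $x$ *certifies* $y$ if $\hat q(x)-\epsilon/2-L\|x-y\|\ge\tau$. Every certified point is safe, and $y$ is certified whenever $x\to y$.

To *offer* a safe point is to probe it and keep it if its estimate is the best so far. If all of $\mathcal S^{q,\epsilon}$ is offered, the point kept satisfies (1).

An arc can jump over a separating hyperplane. The next lemma reroutes it through the hyperplane. Cut a box $C\subseteq D$ by grid hyperplanes into closed sub-boxes, and let $X$ be the set of grid points on their boundaries. Write $x\Rightarrow y$ if there is a path from $x$ to $y$, possibly empty, that starts in some sub-box and stays in it except possibly at its last point.

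**Lemma 8.** *Suppose a path from $x\in C$ to $y$ stays in $C$ except possibly at its last point. Then there are points $z_0=x,z_1,\dots,z_t=y$ and $x_1,\dots,x_t\in C$, with $1\le t\le|X|+1$, such that $z_{i-1}\Rightarrow x_i\Rightarrow z_i$. For $0<i<t$, we have $z_i\in X$ and $q(z_i)\ge\tau+\epsilon$.*

*Proof.* Let $x_1=x$, and let $C_i$ be a sub-box containing $x_i$. If the remaining path stays in $C_i$ except possibly at its last point, put $z_i=y$. Otherwise, let $v\to x_{i+1}$ be its first arc leaving $C_i$.

Let $z_i$ be the projection of $v$ onto a face of $C_i$ beyond which $x_{i+1}$ lies. Then $\|v-x_{i+1}\|\ge\|v-z_i\|+h$. Hence $v\to z_i$, and every grid point between $v$ and $z_i$ has $q\ge\tau+\epsilon+Lh$. These points form a path from $z_i$ back to $v$. Thus $x_i\Rightarrow z_i\Rightarrow x_{i+1}$.

Removing the parts between repeated points $z_i$ gives the bound on $t$. ∎

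**Lemma 9.** *Fix $a>0$. For a box $C$ of side at most $d\geq1$ grid steps and a safe $x\in C$, there is a procedure $\mathrm{Test}(C,x,y)$ using $O(m^ad^{N-1})$ bits and $m^{O(1)}$ probes. It probes only safe points and accepts only safe $y$. It accepts whenever a path from $x$ to $y$ stays in $C$ except possibly at its last point.*

*Proof.* Let $\rho=\lceil m^a\rceil$. If $d\le\rho$, keep one mark for each point of $C\cup\{y\}$, starting with $x$ marked. For $|C|$ rounds, probe the marked points of $C$ and mark the points they certify. Accept if $y$ is marked.

Otherwise, cut each axis into at most $\rho$ intervals of length at most $\lceil d/\rho\rceil$. Then $|X|=O(\rho d^{N-1})$. Let $\mathrm{Step}(z,z')$ accept if $\mathrm{Test}(C',z,z')$ accepts for some sub-box $C'$ containing $z$.

Keep marks on $X\cup\{x,y\}$, starting with $x$ marked. For $|X|+1$ rounds, go through all marked $z\in C$, all $v\in C$ and all $z'\in X\cup\{y\}$. Run $\mathrm{Step}(z,v)$. Only if it accepts, run $\mathrm{Step}(v,z')$, and mark $z'$ if that also accepts. At the end, accept if $y$ is marked.

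By induction, every call starts from a safe point and every marked point is safe. Lemma 8 gives the acceptance property. The recursion has depth $O(1/a)$. Each call makes $m^{O(1)}$ subcalls and stores $O(\rho d^{N-1})$ bits. ∎

*Proof of Theorem 2.* (a) Let $\mathrm{Reach}_0(x,y)$ accept if $x=y$ or a probe of $x$ certifies $y$. Let $\mathrm{Reach}_j(x,y)$ go through all $z\in D$ and run $\mathrm{Reach}_{j-1}(x,z)$. Only if this accepts, it runs $\mathrm{Reach}_{j-1}(z,y)$. It accepts if both calls accept for some $z$.

From a safe $x$, this procedure probes and accepts only safe points. It accepts every point within $2^j$ arcs of $x$. Take $j=\lceil\log_2|D|\rceil$ and offer each $y$ for which $\mathrm{Reach}_j(\theta_0,y)$ accepts. This takes $O(\log^2m)$ bits and $O(|D|(2|D|)^j)$ probes.

(b) If $\alpha>N-1$, use Lemma 9 with $a<\alpha-(N-1)$. Offer each $y$ for which $\mathrm{Test}(D,\theta_0,y)$ accepts. No violation occurs.

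Otherwise, $g<0$ lets us choose $\lambda'$ and $a$ with
$$\max\{0,N-\kappa\}<\lambda'<\frac{\alpha}{N-1}\le1,\qquad 0<a<\alpha-\lambda'(N-1).$$
Cut $D$ at spacing $\lceil m^{\lambda'}\rceil$. Then $|X|=O(m^{N-\lambda'})\le m^\kappa$.

Go through $z\in X\cup\{\theta_0\}$. If $z\ne\theta_0$, probe it, and skip it unless it certifies itself. For each remaining $z$ and all $v,y\in D$, offer $y$ if $\mathrm{Step}(z,v)$ and then $\mathrm{Step}(v,y)$ accept.

By Lemma 8, every reachable point is offered. Only points of $X$ can cause violations. By Lemma 9, the memory is $O(m^{a+\lambda'(N-1)})\le m^\alpha$ and the number of probes is polynomial.

(c) If $x\to y$, every grid point in the box spanned by $x$ and $y$ has $q\ge\tau+\epsilon$. So every reachable point other than $\theta_0$ is joined to $\theta_0$ by a nearest-neighbour path in $\{q\ge\tau+\epsilon\}$.

Say that a probe *passes* if $\hat q\ge\tau+3\epsilon/4$. A point that passes has $q\ge\tau+\epsilon/2\ge\tau+Lh$, so its neighbours are safe. If the seed does not pass, it is the only reachable point, and we return it. Otherwise, walk from the seed. At each step, choose one of the $2N$ directions uniformly, probe that neighbour if it exists, and move there if it passes. Keep the passing point with the best estimate, including the seed.

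Let $\chi(x)$ be the probability that a probe of $x$ passes. This walk is reversible, with conductances $\chi(x)\chi(y)$ and total vertex weight at most $2N|D|$, including loops. Along the path above, $\chi\ge1/2$, so the effective resistance between its ends is at most $4|D|$.

Commute time equals total vertex weight times effective resistance [22]. So the best reachable point is hit within $8N|D|^2$ steps in expectation. By Markov's inequality, $\lceil\log_2(2/\delta)\rceil$ walks of $16N|D|^2$ steps from the seed all miss it with probability at most $\delta/2$. Adding the failure probability of the probes completes the proof. ∎
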